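# FRESH DATA EVERY ROUND: THE PRICE OF VALIDATION FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Validation results usually decide what is trained next. Confidence intervals for a fixed training path do not allow for this feedback. The simplest repair gives each of $r$ rounds its own block of validation examples, which widens every interval by $\sqrt r$. We prove that no procedure can avoid this cost. For $K$ checkpoints with $\sigma$-sub-Gaussian losses and $m$ validation examples, the minimax half-width of a simultaneous band is $(1+o(1))\,\sigma\sqrt{2r\log K/m}$ at every fixed $r$ and confidence level, whenever $K\to\infty$ and $\log K=o(m)$. Splitting remains rate-optimal up to $\log K$ rounds, even for linear classifiers under 0–1 loss. The lower bound covers all procedures, including those that add noise or depart from the empirical risks. It rests on a Fisher-information budget from which each accurate round makes a withdrawal. With unlimited feedback, the factor $\sqrt{\log K}$ of a fixed path must grow to at least a constant times $\log K$.

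## 1 INTRODUCTION

A validation set is rarely consulted only once. A sweep of checkpoints is scored, the scores determine the next sweep, and the same examples score that sweep too. Bootstrap-Zoom (Anonymous, 2027) gives an interval for the risk of a selected checkpoint, provided that the training path was fixed before validation. We ask how wide intervals must be once this condition is dropped.

On a fixed path, a simultaneous *band* for $K$ checkpoints needs at most about $\sqrt{2\log K}$ standard errors. With $r$ rounds of feedback, the *split band* scores each round on a fresh block of $m/r$ examples. This appears wasteful, since one round reveals only a coarse summary of its block. A *reusable holdout* tries to recover the waste by scoring every round on the same examples and perturbing the reports (Dwork et al., 2015a).

We show that nothing can be recovered when rounds are few and checkpoints are many. Accurate reports on many correlated checkpoints disclose as much Fisher information as a whole block contains. A suitable choice of the next checkpoints then makes the disclosed information useless.

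The paper has three results.

- For up to a small multiple of $\log K$ rounds, a band that is $\beta$ times as wide as the split band has worst-case coverage at most about $\beta^2$ (Theorem 1). Half-width $w$ therefore needs order $r\log K/w^2$ examples. The closest earlier bound has order $\sqrt r\log K/(w^2\log(1/w))$ (Lyu & Talwar, 2024).
- For fixed $r$, the threshold is sharp, including its constant. Narrowing the split band by any fixed percentage sends the worst-case coverage of every procedure to zero (Theorem 2). Letting one sweep depend on one earlier sweep already costs a factor $\sqrt2$.
- With unlimited feedback, a band needs half-width at least of order $\log K/\sqrt m$. At $K=m$, the same holds for tracking only the best risk so far (Section 4). This rules out the leaderboard rate $\sqrt{\log K/m}$ that Hardt (2017) left open.

## 2 SETUP AND CONSTRUCTION

### 2.1 Rounds of feedback

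An *evaluator* holds $m$ i.i.d. examples from a distribution $\mathcal D$. In each of $r$ rounds, a *trainer* submits a batch of checkpoints, with at most $K$ in total. We identify checkpoint $k$ with its loss function $\ell_k$ and write $\mu_k=\mathbb E_{z\sim\mathcal D}\,\ell_k(z)$ for its risk. The evaluator returns a report $\hat\mu_k$ for every checkpoint in the batch before the next round begins.

The trainer may use $\mathcal D$, earlier reports and its own randomness. It has no other access to the sample. The evaluator may be any randomized measurable rule, and it sees the submitted functions in full. Its *coverage* at half-width $w$ is
$$\mathbb P\big(|\hat\mu_k-\mu_k|\le w\text{ for every submitted }k\big).$$

### 2.2 The split band

Suppose each loss is $\sigma$-sub-Gaussian under $\mathcal D$. Losses in $[0,M]$ qualify with $\sigma=M/2$. The split band reports empirical means on a new block of $\lfloor m/r\rfloor$ examples in each round. That block is independent of the batch it scores. A Chernoff bound and a union bound give coverage at least $1-\alpha$ at
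$$w_{\rm split}=\sigma\sqrt{\frac{2\log(2K/\alpha)}{\lfloor m/r\rfloor}}.\tag{1}$$

### 2.3 Linear checkpoints

Our lower bounds use $\mathcal D=N(\theta/\sqrt m,I_d)$ with unknown $\theta$. A checkpoint is a unit vector $v$ and an intercept $b$, with loss
$$\ell(z)=\psi\big(\langle v,z\rangle+b/\sqrt m\big)$$
for one of the *links* $\psi$ in Table 1. Its *target* is $\langle v,\theta\rangle+b$. Its risk is $\Psi(\text{target}/\sqrt m)$, where $\Psi(u)=\mathbb E\psi(u+G)$ and $G\sim N(0,1)$. Write $\lambda=\Psi'(0)$.

Table 1: Three links. The last column is the asymptotic ratio of our lower bound to (1).

| Link | $\psi(u)$ | Sub-Gaussian scale | $\lambda$ / scale |
|---|---|---|---|
| Linear | $\sigma u$ | $\sigma$ | $1$ |
| Ramp | $M/2+\sigma u$, clipped to $[0,M]$ | $\sigma$ | $\mathbb P(\lvert G\rvert\le M/(2\sigma))$ |
| 0–1 loss | $\mathbf 1\{u\ge0\}$ | $1/2$ | $\sqrt{2/\pi}$ |

### 2.4 A trainer that cancels disclosed information

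Fix $\eta\in(0,1/40]$ and put
$$\Lambda=\log K,\quad N=\lfloor K/r\rfloor,\quad Q=\lceil\eta^{-3}\rceil,\quad \varepsilon=\eta^2r,\quad s=Q\varepsilon,\quad D_j=\lceil\Lambda/\eta\rceil\,Q^{\,r-j}.$$
Take $d=D_1$ and draw $\theta\sim N(0,sI_d)$. Round $j$ probes a hidden vector $x_j\in\mathbb R^{D_j}$ along $N$ fixed unit vectors $v_1,\dots,v_N$, which Lemma 5 supplies in each dimension.

> **Input.** The mean $\theta$ and the evaluator's rule. Set $x_1=\theta$, $A_1=I$ and $c_1=0$. In round $j$:
>
> 1. Submit the checkpoints $(A_jv_i,\langle v_i,c_j\rangle)$ for $i\le N$.
> 2. Clip each report to $[\Psi(-\eta),\Psi(\eta)]$ and apply $\sqrt m\,\Psi^{-1}$. Call the resulting vector $a_j\in\mathbb R^N$.
> 3. Draw $\xi\sim N(0,\varepsilon I)$ and set $y_j=x_j+\xi$. With fresh randomness, draw a *replica* $x_j'$ from the conditional law of $x_j$ given $(y_j,a_j)$. Stop if $j=r$.
> 4. Put $\rho=|y_j-x_j'|$. Draw $\omega$ uniformly from the unit sphere of $\mathbb R^{D_{j+1}}$. Draw $U$ uniformly among the $D_j\times D_{j+1}$ matrices with orthonormal columns and $\rho U\omega=y_j-x_j'$.
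> 5. Draw $\zeta$ with density $2\sin^2(\pi u)$ on $[0,1]$. Set $x_{j+1}=(\rho+\zeta)\omega$, $A_{j+1}=A_jU$ and $c_{j+1}=U^\top(c_j+\xi-x_j')$.
>
> Algorithm 1: The trainer.

The conditional law in step 3 is determined by the prior, the evaluator's rule and the construction of the earlier rounds. The trainer therefore never looks at the sample. Since $x_{j+1}=U^\top(y_j-x_j')+\zeta\omega$, induction gives
$$x_j=A_j^\top\theta+c_j+e_j,\qquad |e_j|\le j-1.\tag{2}$$
The targets in round $j$ are thus $\langle v_i,x_j-e_j\rangle$.

## 3 COVERAGE BOUND

Informally, no evaluator improves on the half-width
$$w_0=\lambda\sqrt{2r\log K/m}.$$

**Theorem 1** (Coverage with $r$ rounds of feedback)**.** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose $1\le r\le c\log K$ and $r\log K\le cm$, and fix a link from Table 1. There is a dimension $d\le K$ such that, for every evaluator and every $w>0$, some $\theta\in\mathbb R^d$ and some $r$-round trainer give*
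$$\mathbb P\big(|\hat\mu_k-\mu_k|\le w\text{ for every submitted }k\big)\le (w/w_0)^2+\gamma.$$

**Theorem 2** (Sharp threshold for fixed $r$)**.** *Fix $r\ge1$, $\gamma\in(0,1)$ and a link. Let $K\to\infty$ with $\log K=o(m)$. In a dimension $d=O(\log K)$, every sequence of evaluators has means $\theta$ and $r$-round trainers under which its coverage at half-width $(1-\gamma)w_0$ tends to zero.*

**How the proof handles an arbitrary evaluator.** An evaluator need not divide its data into blocks, so we cannot count the examples it has used. We measure what it knows by the Fisher information $J(x\mid H)$ of the conditional law of $x$ given $H$. The argument has four steps.

1. Given the sample, $x_1$ has Fisher information about $1$ per coordinate.
2. There are far more checkpoints than dimensions. Reports accurate to $w_0$ therefore confine $y_j$ to a polytope of small volume. Isoperimetry then forces $J(y_j\mid a_j)$ to be at least about $1/r$ per coordinate.
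3. Conditioning on the replica divides the evaluator's posterior density by the density of $y_j$ given the reports. It also multiplies that posterior by a Gaussian density centered at $x_j'$. The division subtracts exactly $J(y_j\mid a_j)$ from the Fisher information.
4. The Gaussian factor is constant on spheres around $x_j'$. The next round probes a position on such a sphere, so this factor contributes almost nothing.

Fisher information cannot be negative, so the amounts subtracted sum to at most about $1$. Each round divides the dimension by the constant $Q$, which permits order $\log K$ rounds.

**Scope of the theorems.** The bounds apply to data-dependent widths by taking interval midpoints as the reports. The trainer is a worst case: it knows the distribution and samples from a posterior. We do not claim that ordinary early stopping has this cost. The constant $c$ is small, so the results describe large $K$.

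## 4 CONSEQUENCES

### 4.1 The minimax width

For a class of losses, let $w^*$ be the infimum of the half-widths at which, on every example space, some evaluator has coverage at least $1-\alpha$ for all distributions and trainers in the class.

**Corollary 3** (Optimality of splitting)**.** *Fix $\alpha\in(0,1)$ and let $K\to\infty$.*

1. *For $\sigma$-sub-Gaussian losses, fixed $r$ and $\log K=o(m)$, we have $w^*/w_{\rm split}\to1$.*
2. *For the same losses with $r=o(\log K)$ and $r\log K=o(m)$, we have $\sqrt{1-\alpha}-o(1)\le w^*/w_{\rm split}\le1$.*
3. *For losses in $[0,1]$ with $r\le\log K$ and $r\log K=o(m)$, we have $w^*=\Theta_\alpha\big(\sqrt{r\log K/m}\big)$.*
4. *For losses in $[0,1]$ with $r\ge\log K$ and $\log^2K\le m$, we have $w^*=\Omega_\alpha(\log K/\sqrt m)$.*

Requiring the losses in parts 1 and 2 to lie in $[0,M]$ multiplies the lower bounds by the ramp entry of Table 1. That entry exceeds $0.9999$ when $\sigma\le M/8$.

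### 4.2 The selected risk under unlimited feedback

One might hope to avoid the cost by reporting only on the best checkpoint. Suppose checkpoints arrive one at a time, and after each one the evaluator estimates the smallest risk so far.

**Corollary 4** (Tracking the best risk)**.** *There is $c>0$ such that the following holds for large $m$. Suppose that, for every distribution and every trainer submitting at most $m$ losses in $[0,1]$, all these estimates are within $w$ with probability at least $1/2$. Then $w\ge c\log m/\sqrt m$.*

On a fixed path, Hoeffding's inequality gives $O(\sqrt{\log m/m})$. The corollary also applies to an evaluator that, at every step, selects a checkpoint within $w/2$ of the best and reports its risk within $w/2$.

## 5 RELATED WORK AND DISCUSSION

The zoom correction (Zrnic & Fithian, 2025) and Bootstrap-Zoom (Anonymous, 2027) shorten intervals for a winner among fixed candidates. Mania et al. (2019) study the protection that similarity between models gives a test set. In our construction, dependence between checkpoints is what forces the evaluator to disclose information.

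Adaptive data analysis studies the game of Section 2.1. Dwork et al. (2015b) answer $r$ rounds with $O(r\log K/w^2)$ examples, which Theorem 1 shows is optimal for $r\le\log K$. For unlimited rounds, Bassily et al. (2016) obtain half-width $\tilde O(K^{1/4}/\sqrt m)$, and Nikolov & Tang (2026) refine this through a factorization norm of the queries. Gribelyuk et al. (2026) study the dependence on accuracy up to logarithmic factors.

Fingerprinting attacks show that order $\sqrt K/w$ examples are needed (Hardt & Ullman, 2014; Steinke & Ullman, 2015). They use many rounds and do not exceed the fixed-path bound when $K\le m$. Wang et al. (2016) prove a Gaussian lower bound for a restricted class of evaluators. The closest result is that of Lyu & Talwar (2024, Theorem 2), who use query geometry against unrestricted evaluators. Their bound grows as $\sqrt r$ and loses a factor $\log(1/w)$, although it extends to larger $r$ than ours.

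The setting of Corollary 4 is the leaderboard problem of Blum & Hardt (2015), and its proof adapts the reduction of Hardt (2017).

Several ingredients have precedents. Barnes et al. (2020) bound estimation error through the Fisher information of a transcript. Removing one round at a time is standard in communication complexity (Miltersen et al., 1998). Exchanging a signal with a posterior replica is the Nishimori identity. Lemma 5 is a classical type of volume estimate for random polytopes, proved here to obtain the constant. The new step is Lemma 7.

**Discussion.** A guarantee at the fixed-path width must restrict how validation influences training. For $r\gg\log K$, Corollary 3 gives only a lower bound, and we do not determine the exact rate.

## GUIDE TO THE APPENDIX

| Claim | Proof |
|---|---|
| Accurate reports disclose information | Lemmas 5 and 6, Appendix A.2 |
| Disclosed information is lost to later rounds | Lemma 7, Appendix A.3 |
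| Theorems 1 and 2 | Appendices A.4 and A.5 |
| Corollaries 3 and 4 | Appendix A.6 |

## A PROOFS

### A.1 Notation and cited facts

Suppose $x$ has a $C^1$ conditional density $p(\cdot\mid H)$. Its *score* is $\nabla\log p(x\mid H)$, and
$$J(x\mid H)=\mathbb E|\nabla\log p(x\mid H)|^2,$$
where the expectation is over both $x$ and $H$. Write $\varphi_\varepsilon$ for the density of $N(0,\varepsilon I)$ and $\|\cdot\|$ for the Frobenius norm. We use four published facts, the last two only for Theorem 2.

- **(F1)** A compact convex set $F$ satisfies $\mathrm{vol}((F-F)/2)\ge\mathrm{vol}(F)$. This is a case of the Brunn–Minkowski inequality (Gardner, 2002).
- **(F2)** Let $u\ge0$ be Lipschitz on $\mathbb R^D$ and vanish outside a bounded set whose volume is at most that of a ball of radius $R$. Then $\int|\nabla u|\ge(D/R)\int u$. This is the sharp $L^1$ Sobolev inequality (Gardner, 2002) followed by Hölder's inequality.
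- **(F3)** If $\nu$ has a finite second moment and $q=\nu*\varphi_\varepsilon$, the Fisher information of $q$ is at most $D/\varepsilon$. Its derivative in $\varepsilon$ is $-\int\|\nabla^2\log q\|^2q$ (Villani, 2000).
- **(F4)** Let $g\sim N(0,vI)$ and let $f$ be a smooth vector field. Whenever the right side is finite (Bellec & Zhang, 2021),
$$\mathbb E\big(\langle g,f(g)\rangle/v-\operatorname{div}f(g)\big)^2\le\mathbb E|f(g)|^2/v+\mathbb E\|\nabla f(g)\|^2.$$

### A.2 Accurate reports disclose information

For $a\in\mathbb R^N$ and $h>0$, define
$$F_a(h)=\{y:|\langle v_i,y\rangle-a_i|\le h\text{ for all }i\le N\},\qquad t=\sqrt{2(1-7\eta)\Lambda}.$$

**Lemma 5** (Small cells)**.** *Let $K$ be large in terms of $\eta$, with $\Lambda/\eta\le D\le K^\eta$ and $N\ge K^{1-\eta}$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^D$ such that every $F_a(h)$ is bounded and has at most the volume of a ball of radius $h\sqrt D/t$.*

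*Proof. Step 1. It suffices to treat $F_0(1)$.* The set $(F_a(h)-F_a(h))/2$ lies in $hF_0(1)$, so (F1) applies.

*Step 2. A random design probes each direction well.* Take the $D$ coordinate vectors and $N-D$ independent uniform unit vectors. For a unit vector $u$, put $n(u)=\max_i|\langle v_i,u\rangle|$. Then $n(u)\ge D^{-1/2}$, so $F_0(1)$ is bounded.

Set $z=\sqrt{2(1-3\eta)\Lambda}$ and $t_0=z/\sqrt{1+3\eta}$. For uniform $v$, the variable $\langle v,u\rangle$ has the law of $G/\sqrt{G^2+X}$, with $X\sim\chi^2_{D-1}$ independent of $G$. Since $z^2\le2\eta D$, its absolute value is at least $t_0/\sqrt D$ when $|G|\ge z$ and $X\le(1+\eta)D$. Markov's inequality and the Gaussian tail lower bound give this event probability at least $\eta K^{-1+3\eta}/(6z)$. As $N-D\ge K^{1-\eta}/2$, for large $K$,
$$\mathbb P\big(n(u)<t_0/\sqrt D\big)\le\exp\big(-\eta K^{2\eta}/(12z)\big)\le t_0^{-D}.$$

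*Step 3. The expected volume is small.* The volume of $F_0(1)$, divided by that of the unit ball, is the spherical average of $n(u)^{-D}$. By Step 2 its expectation is at most $2(\sqrt D/t_0)^D$, so some design meets this bound. Finally, $4^{-1/D}t_0^2\ge t^2$ for large $K$. □

**Lemma 6** (Accuracy forces information)**.** *Use the design of Lemma 5. If $y$ has a smooth positive density $q_a$ given a random vector $a$, then for $0<\kappa<h$,*
$$\mathbb P\big(y\in F_a(h-\kappa)\big)\le\frac{h^2}{t^2}\,\frac{J(y\mid a)}{D}+\frac{2h}{t\kappa\sqrt D}.$$

*Proof.* Let $\chi(y)$ be $(h-\max_i|\langle v_i,y\rangle-a_i|)/\kappa$, clipped to $[0,1]$. It is $1/\kappa$-Lipschitz, equals one on $F_a(h-\kappa)$ and vanishes outside $F_a(h)$. Apply (F2) to $\chi q_a$ with $R=h\sqrt D/t$, and average over $a$:
$$\frac DR\,\mathbb E\chi\le\mathbb E\big[\chi\,|\nabla\log q_a(y)|\big]+\frac1\kappa\le\frac{D}{2R}\,\mathbb E\chi+\frac{R}{2D}\,J(y\mid a)+\frac1\kappa.$$
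The second inequality is the arithmetic–geometric mean inequality. Rearranging proves the claim. □

### A.3 Disclosed information is lost

**Lemma 7** (One round)**.** *Let $x\in\mathbb R^D$ have a $C^1$ density given $H$, with $J(x\mid H)<\infty$. Let $a$ be a function of $H$, and let $3\le D'<D$. Form $\xi,y,x',\rho,\omega,U,\zeta$ by steps 3–5 of Algorithm 1 with new dimension $D'$. Put*
$$x^+=(\rho+\zeta)\omega,\qquad H^+=(H,\xi,x',\rho,U).$$
*Then $y-x'\sim N(0,\varepsilon I_D)$ and $J(y\mid a)\le J(x\mid H)$. The vector $x^+$ has a $C^1$ density given $H^+$, and*
$$\frac{J(x^+\mid H^+)}{D'}\le\frac{J(x\mid H)-J(y\mid a)}{D}+\frac{4\pi^2}{D'}+\frac{D'}{\varepsilon(D-2)}.\tag{3}$$

*Proof.* Write $\bar H=(H,\xi)$ and let $p$ be the density of $y$ given $\bar H$. It is a translate of the density of $x$ given $H$. Let $\nu_a$ be the law of $x$ given $a$, so that $y$ has density $q_a=\nu_a*\varphi_\varepsilon$ given $a$. Put
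$$S=\nabla\log p(y),\qquad f=\nabla\log q_a(y),\qquad L=p/q_a.$$
The pairs $(y,x')$ and $(y,x)$ have the same law, which gives the law of $y-x'$.

*Step 1. The scores satisfy a Pythagorean identity.* Take a smooth compactly supported vector field $g$ and a bounded function $k$. Integrating by parts given $\bar H$, and then given $a$, yields
$$\mathbb E[k(a)\langle S,g(y)\rangle]=-\mathbb E[k(a)\operatorname{div}g(y)]=\mathbb E[k(a)\langle f,g(y)\rangle].$$
Hence $f=\mathbb E[S\mid y,a]$, and
$$\mathbb E|\nabla\log L(y)|^2=\mathbb E|S-f|^2=J(x\mid H)-J(y\mid a).\tag{4}$$

*Step 2. Given $H^+$, the density of $\omega$ on the sphere is proportional to $L(x'+\rho U\omega)$.* The joint law of $(\bar H,y,x')$ is
$$\mathbb P(d\bar H)\;p(y)\,dy\;\frac{\varphi_\varepsilon(y-x')\,\nu_a(dx')}{q_a(y)}.$$
Define a reference law $\mathbb P_0$ by drawing $\bar H$, then $x'\sim\nu_a$, and then $y-x'\sim N(0,\varepsilon I)$ independently. Draw $(\omega,U)$ by step 4 of the algorithm under both laws. The display shows that $d\mathbb P/d\mathbb P_0=L(y)$.

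Under $\mathbb P_0$, the direction of $y-x'$ is uniform and independent of $(\bar H,x',\rho,\omega)$. Given these four variables, the law of $U$ is therefore invariant under left multiplication by orthogonal matrices. So it is the uniform law, whatever their values. It follows that $\omega$ is uniform and independent of $H^+$ under $\mathbb P_0$. Bayes' formula proves the claim.

*Step 3. The new score has a tangential and a radial part.* Let $p_\zeta$ be the density of $\zeta$, which is $C^1$ on $\mathbb R$. Given $H^+$, the density of $x^+$ at the point $u\omega$ is proportional to
$$p_\zeta(u-\rho)\,u^{1-D'}L(x'+\rho U\omega).$$
This function vanishes near the origin and is $C^1$. Its score is
$$S^+=\frac{\rho}{\rho+\zeta}(I-\omega\omega^\top)U^\top(S-f)+\left(\frac{p_\zeta'(\zeta)}{p_\zeta(\zeta)}-\frac{D'-1}{\rho+\zeta}\right)\omega.\tag{5}$$
The two terms are orthogonal.

*Step 4. The tangential part keeps at most a proportional share of (4).* Under $\mathbb P$, given $(\bar H,y,x',\omega)$, the image $U(\omega^\perp)$ is a uniform $(D'-1)$-dimensional subspace of $(y-x')^\perp$. The mean square of the first term in (5) is thus at most
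$$\frac{D'-1}{D-1}\,\mathbb E|S-f|^2\le\frac{D'}{D}\,\mathbb E|S-f|^2.$$

*Step 5. The radial part is small.* We have $\int(p_\zeta')^2/p_\zeta=4\pi^2$. Integration by parts gives $\int p_\zeta'(u)(\rho+u)^{-1}du=\int p_\zeta(u)(\rho+u)^{-2}du$. The mean square of the second term in (5) is therefore
$$4\pi^2+(D'-1)(D'-3)\,\mathbb E(\rho+\zeta)^{-2}\le4\pi^2+\frac{D'^2}{\varepsilon(D-2)},$$
because $\rho^2\sim\varepsilon\chi^2_D$. Adding Steps 4 and 5 and dividing by $D'$ proves (3). □

### A.4 Proof of Theorem 1

Take $\eta=\gamma/40$ and run Algorithm 1. We bound the coverage $p$ averaged over the prior on $\theta$, so that some $\theta$ obeys the same bound. Put
$$\beta=w/w_0,\qquad W_0=\sqrt{2r\Lambda},\qquad W=e^{\eta^2/2}\beta W_0.$$
We may assume $\beta\le1$.

The hypothesis gives $\Lambda\ge1/c$. For $c$ small in terms of $\eta$, Lemma 5 therefore applies in every dimension $D_j$, and
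$$r\le\eta W_0,\qquad 40r\le\Lambda,\qquad 7\sqrt{s\Lambda}\le\eta\sqrt m,\qquad \frac{4}{\eta\Lambda}+\frac5K\le\eta.$$
Here we used $r/\eta\le s\le2r/\eta$.

*Step 1. The rounds share one information budget.* Let $H_1$ consist of the validation sample and all of the evaluator's randomness. Obtain $H_{j+1}$ from $H_j$ as in Lemma 7. By induction, $H_j$ determines $A_j$, $c_j$ and every checkpoint through round $j$. It therefore determines $a_j$.

Given $H_1$, the vector $x_1=\theta$ is Gaussian with precision $(1+1/s)I$. So $J(x_1\mid H_1)/D_1=1+1/s$. Sum (3) over $j<r$ and use $J(y_r\mid a_r)\le J(x_r\mid H_r)$:
$$\sum_{j=1}^r\frac{J(y_j\mid a_j)}{D_j}\le1+\frac1s+(r-1)\Big(\frac{40}{D_r}+\frac2s\Big)\le1+3\eta.\tag{6}$$

*Step 2. In each round, all targets lie in $[-\eta\sqrt m,\eta\sqrt m]$ with probability at least $1-3/K$.* In round 1 the targets are $N(0,s)$. They are all at most $2\sqrt{s\Lambda}$ in absolute value, except with probability $2/K$.

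For $j\ge2$, write $x_j=(\rho+\zeta)\omega$. Gaussian concentration gives $\rho\le2\sqrt{sD_j}$, except with probability $e^{-D_{j-1}/2}\le1/K$. The spherical cap bound $\mathbb P(|\langle v,\omega\rangle|>u)\le2e^{-D_ju^2/2}$ gives $\max_i|\langle v_i,\omega\rangle|\le2\sqrt{\Lambda/D_j}$, except with probability $2/K$. By (2), every target then has absolute value at most $6\sqrt{s\Lambda}+r\le7\sqrt{s\Lambda}$.

*Step 3. Coverage places $y_j$ in a small cell.* For each link, the measure $d\psi$ is non-negative and symmetric about zero. Hence
$$\Psi'(u)=e^{-u^2/2}\int\cosh(uz)\,\varphi_1(z)\,d\psi(z)\ge\lambda e^{-u^2/2}.$$
On the coverage event and the event of Step 2, each entry of $a_j$ is thus within $W$ of its target.

A union bound gives
$$\mathbb P\big(\max_i|\langle v_i,\xi\rangle|>2\eta W_0\big)\le2K^{-3}.\tag{7}$$
Together with $|e_j|\le\eta W_0$, this shows that
$$\mathbb P\big(y_j\in F_{a_j}(W+3\eta W_0)\big)\ge p-5/K.$$

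*Step 4. The budget bounds the coverage.* Apply Lemma 6 with $\kappa=\eta W_0$ and $h=W+4\eta W_0\le(\beta+5\eta)W_0$. Its last term is at most $4/(\eta\Lambda)$. Averaging over rounds and using (6) and $rt^2=(1-7\eta)W_0^2$ gives
$$p\le\frac{(\beta+5\eta)^2(1+3\eta)}{1-7\eta}+\eta\le\beta^2+40\eta.$$
□

### A.5 Proof of Theorem 2

We turn the budget (6) into a statement that holds with probability tending to one. Keep the notation of Appendix A.4, with $\beta=1-\gamma$ and a small fixed $\eta$. Each $D_j$ now has order $\Lambda$. Constants may depend on $r$, $\gamma$ and $\eta$. Write "$X\preceq\tau$ on $B$" when $\mathbb P(B\cap\{X>\tau+\iota\})\to0$ for every $\iota>0$.

*Step 1. We make two changes to the trainer.* After receiving $a_j$, it replaces $x_j$ by $x_j+g$, where $g\sim N(0,vI)$ and $v=\sqrt\Lambda/D_j$. The vector $g$ is added to $e_j$ and is not included in $H_j$. Then $|e_j|=o(W_0)$ in probability, so Steps 2 and 3 of Appendix A.4 hold up to probability $o(1)$.

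The trainer also replaces $\varepsilon$ by a deterministic $\varepsilon_j\in[\varepsilon/2,\varepsilon]$. Integrating (F3) over this interval shows that $\varepsilon_j$ can be chosen so that $f=\nabla\log q_{a_j}(y_j)$ satisfies
$$\mathbb E|f|^2=O(D_j),\qquad\mathbb E\|\nabla f\|^2=O(D_j).\tag{8}$$

Let $S_j$ be the score of $x_j$ given $H_j$ before adding $g$, and let $S$ be the score afterward. Integration by parts, as in Step 1 of Lemma 7, gives
$$S=\mathbb E[S_j\mid x_j+g,H_j]=-\mathbb E[g\mid x_j+g,H_j]/v.\tag{9}$$
Adding $g$ thus does not increase Fisher information, and (3) still gives $\mathbb E|S_j|^2=O(D_j)$.

Define the events
$$B_j=\{x_i'\in F_{a_i}(W+5\eta W_0)\text{ for all }i<j\},$$
which $H_j$ determines for $j\le r$. Bound (7) applies to $y_i-x_i'$ as well as to $\xi$. Up to probability $o(1)$, coverage therefore implies $B_{r+1}$, and $B_{j+1}$ implies $y_j\in F_{a_j}(W+7\eta W_0)$.

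In Steps 2–4 we fix a round and write $D=D_j$.

*Step 2. The cross term $\langle S-f,f\rangle$ is $o(D)$ in $L^2$.* Put $T=\langle S,f\rangle+\operatorname{div}f$. Since $\mathbb E[S\mid y_j,a_j]=f$, the cross term equals $T-\mathbb E[T\mid y_j,a_j]$.

By (9), $T$ is the conditional expectation of $\operatorname{div}f-\langle g,f\rangle/v$ given $(y_j,H_j,\xi)$. Apply (F4) conditionally on $(x_j,H_j,\xi)$ and use (8):
$$\mathbb ET^2\le O(D/v)+O(D)=o(D^2).$$

*Step 3. The score $f$ is large on $B_{j+1}$.* Put $h=W+8\eta W_0$, $\kappa=\eta W_0$ and $b=t\sqrt D/h$, so that $b$ has order $\sqrt D$. Let $\chi$ be the cutoff from Lemma 6. Let $\chi_2$ be the function of $|f|$ that equals one below $(1-2\eta)b$, equals zero above $(1-\eta)b$ and is linear in between. Applying (F2) to $\chi\chi_2q_{a_j}$ gives
$$b\,\mathbb E[\chi\chi_2]\le(1-\eta)b\,\mathbb E[\chi\chi_2]+\frac1\kappa+\frac{\mathbb E\|\nabla f\|}{\eta b}.$$
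By (8), $\mathbb E[\chi\chi_2]\to0$. Hence, except with probability $o(1)$, the event $B_{j+1}$ implies
$$|f|^2/D\ge\tau_*:=(1-2\eta)^2t^2/h^2.$$
The number $\tau_*$ does not depend on $K$.

*Step 4. Each round subtracts $\tau_*$.* Suppose $|S_j|^2/D\preceq\tau$ on $B_j$. We first show the same for $S$. If $\tau<0$, then $\mathbb P(B_j)\to0$ and the claim is immediate. Otherwise, the second-moment bound on $S_j$ gives
$$\mathbb E\big[\mathbf 1_{B_j}(|S_j|-\sqrt{\tau D})_+\big]=o(\sqrt D).$$
Jensen's inequality and (9) transfer this bound to $S$, and Markov's inequality proves the claim.

Now use $|S-f|^2=|S|^2-|f|^2-2\langle S-f,f\rangle$. Steps 2 and 3 give
$$|S-f|^2/D\preceq\tau-\tau_*\quad\text{on }B_{j+1}.\tag{10}$$

For $j<r$, consider (5) with $D'=D/Q$. The random projection keeps at most a $\mathrm{Beta}((D'-1)/2,(D-D')/2)$ fraction of $|S-f|^2$. This fraction tends to $1/Q$ in probability. The squared radial term, divided by $D'$, equals $1/(\varepsilon_jQ)+o(1)$ in probability, and $1/(\varepsilon_jQ)\le2/s$. Therefore
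$$|S_{j+1}|^2/D_{j+1}\preceq\tau-\tau_*+2/s\quad\text{on }B_{j+1}.$$

*Step 5. The budget runs out.* The first posterior is Gaussian, so $|S_1|^2/D_1\to1+1/s$ in probability. Iterate Step 4 and finish with (10) in round $r$. A non-negative variable is then $\preceq1+2\eta-r\tau_*$ on $B_{r+1}$.

As $\eta\downarrow0$, the quantity $r\tau_*$ tends to $(1-\gamma)^{-2}>1$. Choose $\eta$ so that $1+2\eta-r\tau_*<0$. Then $\mathbb P(B_{r+1})\to0$, so the coverage averaged over $\theta$ tends to zero. For each $K$, choose a $\theta$ whose coverage is at most this average. □

### A.6 Proofs of the corollaries

*Proof of Corollary 3.* The upper bounds are (1). For the linear link, $w_0/w_{\rm split}\to1$, so Theorem 2 gives part 1. Theorem 1 with $\gamma\downarrow0$ gives part 2. For parts 3 and 4, apply Theorem 1 to the 0–1 link with $\gamma=(1-\alpha)/2$, using only $\min(r,\lfloor c\log K\rfloor)$ of the rounds. □

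*Proof of Corollary 4. Step 1. We restrict the range of $w$.* The claim is immediate if $w>m^{-1/3}$. If $w<m^{-1/2}$, raise it to $m^{-1/2}$. The bound proved below then gives a contradiction for large $m$. So assume $m^{-1/2}\le w\le m^{-1/3}$.

*Step 2. We use the tracker to build an evaluator for $K_0=\lfloor m^{1/4}\rfloor$ checkpoints.* Given the $k$th loss $\ell_k$, put $h_k=2/3-3kw$. Submit the losses $h_k+\ell_k/3-iw$ to the tracker for $i=0,1,\dots$. Stop at the first $i$ whose estimate is at most $h_k$, or at $i=\lceil1/(3w)\rceil+1$, and report $3iw$. For large $m$, all these losses lie in $[0,1]$ and there are at most $m$ of them.

*Step 3. When the tracker is accurate, every report is within $6w$.* Suppose inductively that all risks submitted before stage $k$ exceed $h_k+w$. At the last permitted index the risk is at most $h_k-w$, so the scan ends with an estimate at most $h_k$. This implies $\mu_k/3-iw\le w$ at the stopping index.

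Either $i=0$ or the preceding estimate exceeded $h_k$. In both cases $\mu_k/3-iw>-2w$. Hence $|\mu_k-3iw|\le6w$. Every risk submitted so far exceeds $h_k-2w=h_{k+1}+w$, which continues the induction.

*Step 4. Conclusion.* The new evaluator handles any number of rounds and has coverage at least $1/2$ at half-width $6w$. Part 4 of Corollary 3 gives $6w=\Omega(\log K_0/\sqrt m)=\Omega(\log m/\sqrt m)$. □
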